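\documentclass[a4paper,11pt,fleqn]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand*{\eps}{\varepsilon}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\Z}{\mathbb{Z}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\excess}{excess}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}

\title{Computing the Max-Knapsack-Profit of the Harmonic Function\\
Is Weakly NP-Hard for Every Slope in $[0,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The harmonic function of bin-packing has two parameters: the number $k$ of size classes
and the slope $\mu$ on the smallest class.
Its max-knapsack-profit has a closed form when $\mu \ge 1$ \cite{sharma}.
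We show that this range cannot be enlarged unless $\mathrm{P} = \mathrm{NP}$.
For every fixed $\mu \in [0,1)$ and $\eps > 0$, approximating the max-knapsack-profit
within additive error $k^{-2-\eps}$ is NP-hard, where the only input is $k$, written in binary.
The exponent 2 is tight, since we also give a closed form with error $O(k^{-2})$.
As a consequence, given $k$ in binary, it is NP-hard to compute the optimal asymptotic ratio
of bounded-space online bin-packing for items larger than $1/k$.
\end{abstract}

\setlength{\parskip}{0.6em}
\setlength{\parindent}{0pt}

\section{Introduction}

In bin-packing, items with sizes in $(0,1]$ must be placed into as few unit bins as possible.
Algorithms are usually compared by their asymptotic approximation ratio (AAR).
A common way to bound the AAR is to assign a profit to each item size
and then find the most profitable way of filling a single bin.

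Lee and Lee \cite{leelee} did this for their online Harmonic algorithm.
Their profit function is the \emph{harmonic function}, and the best filling is greedy:
it uses items slightly larger than $1/2, 1/3, 1/7, 1/43, \ldots$.
The resulting constant $1.69103\ldots$ is the infimum of the AARs of online algorithms
that keep a bounded number of bins open.
Greedy expansions also give the answer when item sizes are bounded from above
(see \cite{bakercoffman,vanvliet}) and when the algorithm has enlarged bins \cite{csirikwoeginger}.
Caprara \cite{caprara} used a variant of the harmonic function for geometric bin-packing.

Sharma \cite{sharma} unified the functions of \cite{leelee} and \cite{caprara}
by letting items of size at most $1/k$ earn an arbitrary profit $\mu \in [0,k]$ per unit size.
That paper reduces the max-knapsack-profit to an integer program, solvable in $O(k!)$ time,
and evaluates it in closed form for all $\mu \ge 1$.
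For $\mu < 1$, its upper and lower bounds do not match, and we know of no later work on this range.
The range contains a natural case: for $\mu = 0$, the max-knapsack-profit is the optimal AAR of
bounded-space online algorithms when all items are \emph{larger} than $1/k$.

We determine what happens for $\mu < 1$.
The optimal filling is still greedy except for at most two items,
and this gives a closed form up to an error of $O(k^{-2})$.
However, choosing these two items optimally is NP-hard when $k$ is given in binary.
This is so even though the knapsack has size 1, the slope is fixed,
and the whole instance is the single integer $k$.

It is known from the study of Egyptian fractions that a non-greedy pair of unit fractions
can approximate a number from below better than the greedy pair \cite{nathanson,chu,kovac}.
Kova\v{c} \cite{kovac} also observes that the rounding errors of such pairs
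imitate a quadratic sequence modulo 1.
We reduce from the quadratic congruence problem of Manders and Adleman \cite{ma},
which is the standard source of hardness for nonlinear integer programs
in two variables (see \cite{dhkw}).
There, the congruence is written into the coefficients of the program.
We have no coefficients to choose, so our main task is to \emph{find} any given congruence
along a fixed hyperbola, and then to point to it using $k$.

\subsection{Preliminaries}

We follow the terminology of \cite{sharma}.
For an integer $k \ge 2$ and $\mu \in [0,k]$, the harmonic function is
\[ f_k(x) \defeq \begin{cases}
1/j & \text{if } 1/(j+1) < x \le 1/j \text{ for an integer } 1 \le j \le k-1,
\\ \mu x & \text{if } 0 \le x \le 1/k. \end{cases} \]

\begin{definition}
The max-knapsack-profit $T(k,\mu)$ is the supremum of $\sum_i f_k(x_i)$
over all finite sequences of non-negative numbers with $\sum_i x_i \le 1$.
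\end{definition}

For a multiset $A$ of integers from $\{2, \ldots, k\}$, let
\begin{align*}
\cost(A) &\defeq \sum_{a \in A} \frac{1}{a},
& \score(A) &\defeq \sum_{a \in A} \frac{1}{a-1} + \mu(1 - \cost(A)).
\end{align*}
Call $A$ \emph{feasible} if $\cost(A) < 1$.
The integer program of \cite[Theorem 1]{sharma} says that
\begin{equation}
\label{eqn:ip}
T(k,\mu) = \max\{\score(A) : A \text{ is feasible}\}.
\end{equation}
(It is printed there with `min', but is proved as a maximization.)
An element $a$ stands for an item slightly larger than $1/a$,
and the remaining space is filled with items of size at most $1/k$.
By \eqref{eqn:ip}, $T(k,\mu)$ is a convex piecewise linear function of $\mu$.

Let $r_1 \defeq 1$ and $r_{j+1} \defeq r_j(r_j+1)$. Let $S_t \defeq \sum_{j=1}^t 1/r_j$.
Given $k$, define $Q$ and $r$ by
\[ r_Q < k \le r_{Q+1}, \qquad r \defeq r_Q. \]
For real $x > 1$ and integers $a > r$, let
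\begin{align*}
h(x) &\defeq \frac{1}{x(x-1)},
& \beta(a) &\defeq r + \left\lfloor \frac{r^2}{a-r} \right\rfloor + 1,
& \alpha &\defeq \beta(k).
\end{align*}

\subsection{Formal Statement of Results}

For $1 \le \mu \le 1 + 1/k$, the closed form of \cite[Theorem 2]{sharma}
reads $T(k,\mu) = S_Q + \mu/r_{Q+1}$.
Our first result gives the correction that is needed below $\mu = 1$.

\begin{theorem}
\label{thm:structure}
Let $k \ge 2$ and $0 \le \mu < 1$. If $k \le 2r$, then $T(k,\mu) = S_Q + \mu/r_{Q+1}$.
If $k > 2r$, then
\[ T(k,\mu) = S_Q + \max\left(\frac{\mu}{r_{Q+1}},\;
    \max_{a \in \{\alpha, \ldots, 2r\}} E(a)\right), \]
where
\[ E(a) \defeq h(a) + h(\beta(a))
    - (1-\mu)\left(\frac{1}{r} - \frac{1}{a} - \frac{1}{\beta(a)}\right). \]
In the latter case, the closed form
$\widehat{T} \defeq S_Q + \max(\mu/r_{Q+1},\, h(\alpha))$ satisfies
\[ 0 \le T(k,\mu) - \widehat{T} \le \frac{4}{k(k-2)}. \]
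\end{theorem}

So for fixed rational $\mu$, we can compute $T(k,\mu)$ exactly with $O(k)$ arithmetic operations
instead of $O(k!)$, and within error $O(k^{-2})$ in time polynomial in $\log k$.
Our second and main result is that the exponent 2 cannot be improved
unless $\mathrm{P} = \mathrm{NP}$.

\begin{theorem}
\label{thm:hard}
Fix $\mu \in [0,1)$ and $\eps > 0$. Given an integer $k$ and a rational $\tau$ in binary,
it is NP-hard to distinguish between
\[ T(k,\mu) > \tau + k^{-2-\eps} \qquad\text{and}\qquad T(k,\mu) < \tau - k^{-2-\eps}. \]
If $\mu$ is rational, then deciding whether $T(k,\mu) \ge \tau$ is NP-complete.
\end{theorem}

\begin{corollary}
\label{thm:binpacking}
Given $k$ in binary, it is NP-hard to compute the optimal AAR of
deterministic bounded-space online bin-packing with item sizes in $(1/k, 1]$,
even within additive error $k^{-2-\eps}$ for any fixed $\eps > 0$.
Here the number of open bins may depend on $k$.
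\end{corollary}

Our third result needs no complexity assumption.
On $\mu \in [1,k]$, the formulas of \cite{sharma} show that $T(k,\mu)$ has
only $O(Q) = O(\log\log k)$ linear pieces.
Below 1, it can have far more.

\begin{theorem}
\label{thm:pieces}
There is a constant $c > 0$ such that for infinitely many $k$,
the function $\mu \mapsto T(k,\mu)$ has at least $k^c$ linear pieces on $[0,1)$.
\end{theorem}

\textbf{From here on, $0 \le \mu < 1$.}

\section{Simple Bounds}

Let $G_t \defeq \{r_1+1, \ldots, r_t+1\}$.
Since $1/(r_j+1) = 1/r_j - 1/r_{j+1}$, we have $\cost(G_t) = 1 - 1/r_{t+1}$.
The greedy solution is $G_Q$, and its score is $S_Q + \mu/r_{Q+1}$.
The next lemma adapts the upper-bound argument of \cite{sharma}.

\begin{lemma}
\label{thm:prefix}
Every optimal solution to \eqref{eqn:ip} contains $G_{Q-1}$.
\end{lemma}
\begin{proof}
Let $A$ be feasible, and suppose that $A$ contains $G_q$ but not $G_{q+1}$,
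where $0 \le q \le Q-2$. Let $s \defeq r_{q+1}$ and $B \defeq A - G_q$.
Then $\cost(B) < 1/s$ and $s+1 \notin B$, so every element of $B$ is at least $s+2$. Hence
\begin{align*}
\score(A) &\le S_q + \frac{s+2}{s+1}\cost(B) + \left(\frac{1}{s} - \cost(B)\right)
\\ &< S_q + \frac{1}{s} + \frac{1}{s(s+1)} = S_{q+2} \le \score(G_Q). \qedhere
\end{align*}
\end{proof}

Call a multiset $B$ of integers from $\{2, \ldots, k\}$ a \emph{tail} if $\cost(B) < 1/r$.
Since $1/(a-1) = 1/a + h(a)$, we have $\score(G_{Q-1} \cup B) = S_Q + \excess(B)$, where
\[ \excess(B) \defeq \sum_{a \in B} h(a) - (1-\mu)\left(\frac{1}{r} - \cost(B)\right). \]
By Lemma~\ref{thm:prefix}, $T(k,\mu) - S_Q$ is the largest excess of a tail.

For integers $a, b > r$,
\begin{equation}
\label{eqn:beta}
\frac{1}{a} + \frac{1}{b} < \frac{1}{r} \iff (a-r)(b-r) > r^2
\iff b \ge \beta(a) \iff a \ge \beta(b).
\end{equation}
In particular, $\alpha \le 2r$ iff $k \ge \beta(2r) = 2r+1$.
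For $\alpha \le a \le 2r$, we have $a < \beta(a) \le k$,
and $\{a, \beta(a)\}$ is a tail with excess $E(a)$.
From $k \le r(r+1)$ and \eqref{eqn:beta}, we also get
\begin{equation}
\label{eqn:alpha}
\alpha \ge r+2, \qquad h(\alpha) < \frac{1}{k},
\qquad \frac{1}{r} \le \frac{1}{\alpha-1} + \frac{1}{k}.
\end{equation}

Let $\psi(y) \defeq y^2/(1-y)$.
Then $h(x) = \psi(1/x)$, and $\psi$ is increasing and convex on $[0,1)$.

\begin{lemma}
\label{thm:pair-bounds}
If $\alpha \le a \le 2r$, then $h(a) \le E(a) \le h(\alpha) + 4/(k(k-2))$.
\end{lemma}
\begin{proof}
Let $b \defeq \beta(a)$. By \eqref{eqn:beta}, $1/r - 1/a \le 1/(b-1)$.
So $1/r - 1/a - 1/b \le h(b)$, which gives the lower bound.

Let $x \defeq 1/a$ and $y \defeq 1/b$.
Then $E(a) \le \psi(x) + \psi(y)$ and $y \le x \le 1/\alpha$.
By \eqref{eqn:alpha}, $x + y < 1/\alpha + 2/k$.
If $y \le 2/k$, then $\psi(x) + \psi(y) \le \psi(1/\alpha) + \psi(2/k)$ by monotonicity.
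Otherwise, convexity gives
\[ \psi(x) + \psi(y) \le \psi(x+y-2/k) + \psi(2/k) \le \psi(1/\alpha) + \psi(2/k). \]
Finally, $\psi(2/k) = 4/(k(k-2))$.
\end{proof}

This already shows that the greedy solution fails for every $\mu < 1$.
For $k = r_{Q+1}$ and $Q \ge 2$, we have $\alpha = r+2 \le 2r$,
and $h(r+2) > \mu/r_{Q+1}$ as soon as $\mu < r/(r+2)$.

\section{Reduction to Two Items}

\begin{lemma}
\label{thm:three}
Every tail with at least three elements has excess less than $h(\alpha)$.
\end{lemma}
\begin{proof}
Let the elements be $a_1 \le \cdots \le a_t$, where $t \ge 3$.
Then $3r < k \le r(r+1)$, so $r \notin \{1,2\}$. Therefore, $r \ge 6$ and $\alpha \ge 8$.

Let $W \defeq \sum_{i=2}^{t-1} 1/a_i$. By \eqref{eqn:alpha},
\[ \frac{1}{a_1} + W < \frac{1}{r} - \frac{1}{a_t} \le \frac{1}{\alpha-1}
\qquad\text{and}\qquad W \ge \frac{1}{k} > h(\alpha). \]
So $1/a_1 < 1/\alpha$, i.e., $a_1 = \alpha + m$ for an integer $m \ge 1$. Moreover,
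\begin{equation}
\label{eqn:W}
\frac{1}{a_t} \le \frac{1}{a_2} \le W < \frac{m+1}{(\alpha-1)(\alpha+m)}.
\end{equation}
We claim that $a_2 - 1 \ge \alpha + \alpha/m + m/2$.

\textbf{Case 1}: $m \ge \alpha-2$.\\
Then $m/2 \ge 3 \ge \alpha/m + 1$, and the claim follows from $a_2 \ge \alpha + m$.

\textbf{Case 2}: $m \le \alpha-3$.\\
By \eqref{eqn:W}, $a_2 > \alpha - 1 + (\alpha-1)^2/(m+1)$. The claim follows because
\[ (m+1)\left(\frac{\alpha}{m} + \frac{m}{2} + 2\right)
\le 2\alpha + \frac{(\alpha-2)(\alpha+1)}{2} \le (\alpha-1)^2, \]
where the last inequality is equivalent to $\alpha^2 - 7\alpha + 4 \ge 0$.

The claim implies $a_2 - 1 \ge (m+1)(2\alpha+m-1)/(2m)$. Therefore,
\begin{align*}
\sum_{i=2}^t h(a_i) &\le \frac{2W}{a_2-1}
< \frac{4m}{(\alpha-1)(\alpha+m)(2\alpha+m-1)}
\tag{by \eqref{eqn:W}}
\\ &\le \frac{m(2\alpha+m-1)}{(\alpha-1)(\alpha+m)\,\alpha(\alpha+m-1)}
\tag{by AM--GM}
\\ &= h(\alpha) - h(a_1).
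\end{align*}
The excess is at most $\sum_{i=1}^t h(a_i)$, so it is less than $h(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Each element $a$ of a tail contributes $h(a) + (1-\mu)/a$ to its excess.
This is positive and decreasing in $a$.
So the best tail with at most one element is $\{r+1\}$, whose excess is $\mu/r_{Q+1}$.
If $k \le 2r$, no tail has two or more elements, and we are done.

Let $k > 2r$. By Lemmas~\ref{thm:pair-bounds} and~\ref{thm:three},
a tail with three or more elements is worse than $\{\alpha, \beta(\alpha)\}$.
Now consider a tail $\{a,b\}$ with $a \le b$. Then $b > 2r$.
Replace $a$ by $\min(a, 2r)$, and then replace $b$ by $\beta(a)$.
Each step gives a tail and does not decrease the excess.
By \eqref{eqn:beta}, we end with $\alpha \le a \le 2r$.
This proves the exact formula.
The bounds on $T(k,\mu) - \widehat{T}$ follow from Lemma~\ref{thm:pair-bounds}.
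\end{proof}

\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|l||c|c|l|}
\hline $k$ & $T(k,0)$ & Optimal $A$ & $k$ & $T(k,0)$ & Optimal $A$ \\
\hline 2 & $1$ & $2$ & 14--15 & $109/65$ & $2,3,11,14$ \\
\hline 3--4 & $3/2$ & $2,3$ & 16--18 & $151/90$ & $2,3,10,16$ \\
\hline 5--6 & $19/12$ & $2,4,5$ & 19--24 & $121/72$ & $2,3,9,19$ \\
\hline 7--12 & $5/3$ & $2,3,7$ & 25--42 & $283/168$ & $2,3,8,25$ \\
\hline 13 & $221/132$ & $2,3,12,13$ & 43--84 & $71/42$ & $2,3,7,43$ \\
\hline
\end{tabular}
\caption{The case $\mu = 0$ for small $k$, obtained from Theorem~\ref{thm:structure}.}
\end{table}

\section{Hyperbolas and Quadratic Congruences}

Write $\alpha = r+d$ and $a = \alpha + n$. Two effects compete in $E(a)$.
Convexity favors small $n$, whereas the unused space favors those $n$
for which $r^2/(d+n)$ is just below an integer.
We will choose $d$ so that $-r^2/(d+n)$ imitates a prescribed quadratic in $n$ modulo 1,
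and so that the first effect is weak enough to only break ties.
The optimal tail then reveals the smallest solution of a quadratic congruence.

The Taylor coefficients of $-r^2/x$ are
\[ c_i(x) \defeq (-1)^{i+1}\frac{r^2}{x^{i+1}} \qquad (i \ge 0). \]
The next lemma prescribes the first four of them.
As in Weyl's differencing method, each coefficient controls the increments of the one before it.
We turn this into a search that takes polynomial time.

\begin{lemma}
\label{thm:plant}
Let $L \ge 100$, $r \ge L^{400}$ and $p_0, p_1, p_2$ be integers.
Let $\delta_0 \defeq L^{-3}$ and $\delta_{i+1} \defeq \delta_i^3$.
In time polynomial in the binary length of the input, we can find a positive integer $d$ such that
\begin{align*}
c_3(d) - 1/L &\in [\delta_3, 2\delta_3],
\\ c_i(d) - p_i/L &\in [\delta_i, 2\delta_i] + \Z \qquad \text{for } i \in \{0,1,2\}.
\end{align*}
\end{lemma}
\begin{proof}
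Call a positive integer \emph{$i$-good} if it satisfies the conditions on $c_i, \ldots, c_3$.
An \emph{$i$-run} is a progression $(x + Lj : 0 \le j \le 1/\delta_i)$ of $i$-good integers.
We represent it by its first term.
We will find an $i$-run for $i = 3, 2, 1, 0$ in turn, and output the first term of the last one.
Note that $\delta_3 = L^{-81}$, and that every 3-good $x$ satisfies
\begin{equation}
\label{eqn:size}
L^{200} \le \sqrt{r} \le x \le L^{1/4}\sqrt{r}.
\end{equation}

\textbf{Finding a 3-run.}
By binary search in $[1,r]$, find the least positive integer $x$
with $c_3(x) \le 1/L + 2\delta_3$. Then $x \ge \sqrt{r} \ge L^{200}$.
For $x \le y \le x + L^{82}$,
\[ \frac{1}{L} + 2\delta_3 \ge c_3(y) = c_3(x-1)\left(\frac{x-1}{y}\right)^4
> \left(\frac{1}{L} + 2\delta_3\right)\left(1 - 8L^{-118}\right) \ge \frac{1}{L} + \delta_3. \]
So a 3-run starts at $x$.

\textbf{Increments along a run.}
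Let $i \in \{0,1,2\}$, and let $x_0, \ldots, x_J$ be an $(i+1)$-run, where $J = 1/\delta_{i+1}$.
Let $\sigma \defeq L\delta_{i+1}$. By Taylor's theorem, for some $\xi > x_j$,
\[ c_i(x_{j+1}) - c_i(x_j) = \sum_{\ell=i+1}^{3} \binom{\ell}{i} L^{\ell-i} c_{\ell}(x_j)
    + \binom{4}{i} L^{4-i} c_4(\xi). \]
In the sum, each $c_{\ell}(x_j)$ is a multiple of $1/L$ plus a number
in $[\delta_{\ell}, 2\delta_{\ell}]$, and the multiple of $1/L$ contributes an integer.
Modulo 1, the term $\ell = i+1$ therefore contributes a number in $[\sigma, 6\sigma]$,
and the other terms of the sum contribute a number in $[0, 12L^3\delta_{i+1}^3]$.
Since $|c_4(\xi)| \le c_3(x_j)/x_j \le L^{-200}$,
the remainder is at most $6L^{-196}$ in absolute value.
Both $12L^3\delta_{i+1}^3$ and $6L^{-196}$ are less than $\sigma/4$. Hence,
\begin{equation}
\label{eqn:step}
c_i(x_{j+1}) - c_i(x_j) \in [\sigma/2, 7\sigma] + \Z \qquad \text{for } 0 \le j < J.
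\end{equation}

\textbf{Finding an $i$-run.}
Let $D_j \in [0,1)$ be the fractional part of $p_i/L + 3\delta_i/2 - c_i(x_j)$.
Start at $j = 0$. While $D_j \ge 7\sigma$,
increase $j$ by $s \defeq \lfloor D_j/(7\sigma) \rfloor$.

By \eqref{eqn:step}, such a jump advances $c_i$ modulo 1 by an amount
in $[s\sigma/2, 7s\sigma] \subseteq [D_j/28, D_j]$.
So $D$ decreases by exactly this amount and does not wrap around.
Since $D$ drops by at least $\sigma/2$ per unit increase in $j$,
every jump starts at an index at most $2/\sigma$.
It thus ends at an index at most $3/\sigma = 3J/L$,
so by induction we stay in the range where \eqref{eqn:step} holds.
Each jump multiplies $D$ by at most $27/28$, so there are $O(\log L)$ jumps.

At the final index $j$, we have $D_j < 7\sigma$.
For $0 \le t \le 1/\delta_i = J^{1/3}$, we have $j + t \le J$, and \eqref{eqn:step} gives
\[ c_i(x_{j+t}) - p_i/L - 3\delta_i/2 \in [-7\sigma,\, 7\sigma/\delta_i] + \Z. \]
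Since $7\sigma \le 7\sigma/\delta_i = 7L\delta_i^2 \le \delta_i/2$, an $i$-run starts at $x_j$.

After reducing each $p_i$ modulo $L$, the whole procedure uses $O(\log r)$
exact operations on rationals with $O(\log r)$ bits.
\end{proof}

\subsection{Encoding a Quadratic in the Number of Classes}

For a positive integer $M$, a polynomial $p$ with integer coefficients, and $\lambda \ge 0$, let
\[ \Phi(\lambda) \defeq \min\left(M,\; \min_{n \in \{0, \ldots, M-1\}}
    \bigl(n + \lambda \cdot (p(n) \bmod M)\bigr)\right), \]
where $p(n) \bmod M \in \{0, \ldots, M-1\}$.
We now show that for quadratic $p$, a scaled copy of $\Phi$ appears,
up to a small error, in the graph of some $T(k, \cdot)$.

\begin{lemma}
\label{thm:encode}
There is an absolute constant $M_0$ with the following property.
Suppose we are given an integer $M \ge M_0$, a polynomial $p \in \Z[n]$ of degree at most 2,
and a number $r = r_Q \ge (4M^{10})^{400}$.
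In polynomial time, we can find an integer $k \in (r_Q, r_{Q+1}]$ and a rational $V$ such that
the function $\Lambda(\mu) \defeq M^5k^2(V - T(k,\mu))$ satisfies
\[ \left|\min(M, \Lambda(\mu)) - \Phi\bigl((1-\mu)M^4\bigr)\right| \le \frac{1}{10M}
\qquad \text{for all } \mu \in [0,\, 1 - M^{-5}]. \]
\end{lemma}
\begin{proof}
All constants hidden in $O(\cdot)$ are absolute, and we take $M_0$ large compared to them.
We write $X \approx Y$ for $X = (1 + O(M^{-10}))Y$.

\textbf{Choice of $k$.}
Let $L \defeq 4M^{10}$.
Write $p(n)/M = (p_0 + p_1n + p_2n^2)/L$ with integers $p_i$,
and obtain $d$ from Lemma~\ref{thm:plant}. By the condition on $c_3(d)$ and by \eqref{eqn:size},
\begin{equation}
\label{eqn:scales}
\frac{2r}{d^2} \approx M^{-5}, \qquad \frac{M}{d} \le M^{-10}, \qquad \frac{d}{r} \le M^{-10}.
\end{equation}
Let $k \defeq \beta(r+d) = r + \lfloor r^2/d \rfloor + 1$.
Since $2 \le d \le r$, we have $2r < k \le r_{Q+1}$.
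Since $r^2/(d-1) - r^2/d \ge 1$, we have $\beta(r+d-1) > k$.
So \eqref{eqn:beta} gives $\alpha = r+d$. In particular, $\alpha + M \le 2r$.

\textbf{The loss due to convexity.}
For real $x \in (r, 2r]$, let $\gamma(x) \defeq r + r^2/(x-r)$.
Then $1/x + 1/\gamma(x) = 1/r$ and $x \le \gamma(x)$. Define
\[ U(x) \defeq h(x) + h(\gamma(x)) = \psi\left(\frac{1}{x}\right)
    + \psi\left(\frac{1}{r} - \frac{1}{x}\right),
\qquad V \defeq S_Q + U(\alpha). \]
Since $\psi$ is convex,
\[ -U'(x) = \frac{\psi'(1/x) - \psi'(1/\gamma(x))}{x^2} \ge 0, \]
so $U$ is non-increasing on $(r, 2r]$.
For $x \in [\alpha, \alpha+M]$, \eqref{eqn:scales} gives
$x \approx r$, $\gamma(x) \approx k \approx r^2/d$ and $x/\gamma(x) = O(M^{-10})$.
As $\psi'(y) = 2y + O(y^2)$ for $y \le 1/2$, we get
\[ -k^2U'(x) \approx \frac{r^4}{d^2} \cdot \frac{2}{r^3} \approx M^{-5}. \]
Integrating,
\begin{equation}
\label{eqn:smooth}
M^5k^2\bigl(U(\alpha) - U(\alpha+n)\bigr) = n + O(M^{-9}) \qquad \text{for } 0 \le n \le M.
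\end{equation}

\textbf{The loss due to rounding.}
Let $a = \alpha + n$ be an integer in $[\alpha, 2r]$, and let $\theta \defeq \beta(a) - \gamma(a)$.
Then $\theta$ is the unique number in $(0,1]$ that is congruent to $-r^2/(d+n)$ modulo 1.
The unused space is $1/r - 1/a - 1/\beta(a) = \theta/(\beta(a)\gamma(a))$.
By the mean value theorem, for some $\xi \in (0, 1/r)$,
\begin{equation}
\label{eqn:UE}
U(a) - E(a) = \bigl(1 - \mu + \psi'(\xi)\bigr)\frac{\theta}{\beta(a)\gamma(a)} \ge 0.
\end{equation}
Now suppose that $n < M$. By Lemma~\ref{thm:plant},
\[ -\frac{r^2}{d+n} = c_0(d) + c_1(d)n + c_2(d)n^2 + \frac{r^2n^3}{d^3(d+n)}
\equiv \frac{p(n)}{M} + \eta \pmod{1}, \]
where $0 < \eta \le 2\delta_0(1 + n + n^2) + 2n^3/L = O(M^{-7})$.
Since $0 < \eta < 1/M$, we get $\theta = (p(n) \bmod M)/M + \eta$.
Also, $\beta(a)\gamma(a) \approx k^2$ and $\psi'(\xi) = O(M^{-10})$.
So \eqref{eqn:smooth} and \eqref{eqn:UE} give
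\begin{equation}
\label{eqn:inside}
M^5k^2\bigl(U(\alpha) - E(\alpha+n)\bigr) = n + (1-\mu)M^4\,(p(n) \bmod M) + O(M^{-2}).
\end{equation}

\textbf{The remaining tails.}
If $M \le n \le 2r - \alpha$, then $E(\alpha+n) \le U(\alpha+n) \le U(\alpha+M)$.
So by \eqref{eqn:smooth},
\begin{equation}
\label{eqn:outside}
M^5k^2\bigl(U(\alpha) - E(\alpha+n)\bigr) \ge M - O(M^{-9}).
\end{equation}
By Lemma~\ref{thm:pair-bounds}, $E(\alpha) \ge h(\alpha) \approx 1/r_{Q+1}$.
Since $\mu \le 1 - M^{-5}$, it follows that $E(\alpha) \ge \mu/r_{Q+1}$.
Theorem~\ref{thm:structure} then gives
\[ \Lambda(\mu) = \min_{n \in \{0, \ldots, 2r-\alpha\}} M^5k^2\bigl(U(\alpha) - E(\alpha+n)\bigr). \]
By \eqref{eqn:inside} and \eqref{eqn:outside},
$\min(M, \Lambda(\mu)) = \Phi((1-\mu)M^4) + O(M^{-2})$.
The error is at most $1/(10M)$ when $M_0$ is large enough.
\end{proof}

\section{Lower Bounds}

We use the following result (see also \cite[Problem AN1]{gj}).

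\begin{theorem}[Manders and Adleman \cite{ma}]
\label{thm:ma}
Given positive integers $u, v, w$ in binary, it is NP-complete to decide whether
there is a positive integer $x < w$ with $x^2 \equiv u \pmod{v}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix integers $C \ge \max(M_0, 1/(1-\mu))$ and $C' \ge \max(400, 1/\eps)$.
Given an instance $(u,v,w)$ of Theorem~\ref{thm:ma}, let
\[ M \defeq Cvw, \qquad p(n) \defeq Cw\bigl((n+1)^2 - u\bigr). \]
Then $M$ divides $p(n)$ iff $(n+1)^2 \equiv u \pmod{v}$.

Let $r$ be the first term of $r_1, r_2, \ldots$ that is at least $(4M^{10})^{C'}$.
Since $r_{j+1} \le 2r_j^2$, the number $r$ has $O(\log M)$ bits and can be found in polynomial time.
Obtain $k$ and $V$ from Lemma~\ref{thm:encode}, and output $k$ and
\[ \tau \defeq V - \frac{w - 3/2}{M^5k^2}. \]
By the choice of $C$, we have $\mu \le 1 - M^{-5}$ and $\lambda \defeq (1-\mu)M^4 \ge M \ge w$.

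\textbf{Case 1}: The congruence has a solution $1 \le x < w$.\\
Taking $n = x-1$ shows that $\Phi(\lambda) \le w-2$.
So $\min(M, \Lambda(\mu)) \le w - 1.9 < M$, which implies $\Lambda(\mu) \le w - 1.9$.
Therefore, $T(k,\mu) \ge \tau + 0.4/(M^5k^2)$.

\textbf{Case 2}: It has no such solution.\\
Then $p(n) \bmod M \ge 1$ for all $0 \le n \le w-2$, so $\Phi(\lambda) \ge w-1$
and $\Lambda(\mu) \ge w - 1.1$.
Therefore, $T(k,\mu) \le \tau - 0.4/(M^5k^2)$.

Since $k^{\eps} > r^{\eps} \ge 4M^{10}$, we have $0.4/(M^5k^2) > k^{-2-\eps}$.
This proves hardness.

For rational $\mu$, Theorem~\ref{thm:structure} shows that $T(k,\mu) \ge \tau$
is certified by a tail with at most two elements.
Its score can be computed in time polynomial in $\log k$, so the problem is in NP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
Let $Q$ be large. Let $N$ be the largest integer for which $M \defeq N^2+1$
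satisfies $(4M^{10})^{400} \le r_Q$.
Apply Lemma~\ref{thm:encode} with $p(n) \defeq (N-n)^2$.
Since $k \le 2r_Q^2$, we have $N \ge k^{\Omega(1)}$.

In the definition of $\Phi$, the term for $n = N$ equals $N$, and all later terms are larger.
Substituting $i = N-n$ gives
\[ \Phi(\lambda) = N + \min_{i \in \{0, \ldots, N\}} (\lambda i^2 - i). \]
For $1 \le j \le N$, let $\mu_j \defeq 1 - 1/(2jM^4)$.
These numbers increase with $j$ and lie in $[0, 1 - M^{-5}]$.
Since $\Phi(1/(2j)) = N - j/2 < M-1$, Lemma~\ref{thm:encode} gives
\[ \left|\Lambda(\mu_j) - (N - j/2)\right| \le \frac{1}{10M}. \]
For $2 \le j \le N-1$, we have $\mu_j = \frac{j-1}{2j}\mu_{j-1} + \frac{j+1}{2j}\mu_{j+1}$, but
\[ \Lambda(\mu_j) - \frac{j-1}{2j}\Lambda(\mu_{j-1}) - \frac{j+1}{2j}\Lambda(\mu_{j+1})
\ge \frac{1}{2j} - \frac{1}{5M} > 0. \]
So $T(k, \cdot)$ has a breakpoint in $(\mu_{j-1}, \mu_{j+1})$.
These intervals are disjoint for even $j$, so there are at least $N/2 - 1$ breakpoints.
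Different values of $Q$ give different values of $k$.
\end{proof}

\section{Bounded-Space Bin-Packing}

It remains to connect $\mu = 0$ to online algorithms.
The argument is that of Lee and Lee \cite{leelee}, restricted to items larger than $1/k$.
Let $\opt(I)$ be the least number of bins that can hold the list $I$.

\begin{lemma}
\label{thm:aar}
For item sizes in $(1/k, 1]$, the optimal AAR of a deterministic bounded-space online algorithm
is $T(k,0)$, and the Harmonic algorithm with $k$ classes attains it.
\end{lemma}
\begin{proof}
For each $j < k$, the Harmonic algorithm keeps one bin open for the items in $(1/(j+1), 1/j]$
and packs them $j$ to a bin. So it uses at most
$\sum_{x \in I} f_k(x) + k \le T(k,0)\opt(I) + k$ bins.

Conversely, let $A$ be optimal in \eqref{eqn:ip} for $\mu = 0$,
and let $\delta \defeq (1 - \cost(A))/|A|$.
For each $a \in A$ in turn, present $n$ items of size $1/a + \delta$.
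All sizes lie in $(1/k, 1]$, and $n/k \le \opt(I) \le n$.
A bin holds at most $a-1$ items from the phase of $a$.
So an algorithm with at most $C$ open bins must open at least $n/(a-1) - C$ new bins in that phase.
In total, it uses at least $nT(k,0) - C|A|$ bins. Now let $n \to \infty$.
\end{proof}

Corollary~\ref{thm:binpacking} follows from Lemma~\ref{thm:aar}
and Theorem~\ref{thm:hard} with $\mu = 0$.

\begin{thebibliography}{12}

\bibitem{bakercoffman}
B.~S. Baker and E.~G. Coffman, Jr.
A tight asymptotic bound for next-fit-decreasing bin-packing.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 2(2):147--152, 1981.

\bibitem{caprara}
A.~Caprara.
Packing $d$-dimensional bins in $d$ stages.
\emph{Mathematics of Operations Research}, 33(1):203--215, 2008.

\bibitem{chu}
H.~V. Chu.
A threshold for the best two-term underapproximation by Egyptian fractions.
\emph{Indagationes Mathematicae}, 35:350--375, 2024.

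\bibitem{csirikwoeginger}
J.~Csirik and G.~J. Woeginger.
Resource augmentation for online bounded space bin packing.
\emph{Journal of Algorithms}, 44(2):308--320, 2002.

\bibitem{dhkw}
J.~A. De~Loera, R.~Hemmecke, M.~K\"oppe, and R.~Weismantel.
Integer polynomial optimization in fixed dimension.
\emph{Mathematics of Operations Research}, 31(1):147--153, 2006.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{kovac}
V.~Kova\v{c}.
On eventually greedy best underapproximations by Egyptian fractions.
\emph{Journal of Number Theory}, 268:39--48, 2025.

\bibitem{leelee}
C.~C. Lee and D.~T. Lee.
A simple on-line bin-packing algorithm.
\emph{Journal of the ACM}, 32(3):562--572, 1985.

\bibitem{ma}
K.~L. Manders and L.~Adleman.
NP-complete decision problems for binary quadratics.
\emph{Journal of Computer and System Sciences}, 16(2):168--184, 1978.

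\bibitem{nathanson}
M.~B. Nathanson.
Underapproximation by Egyptian fractions.
\emph{Journal of Number Theory}, 242:208--234, 2023.

\bibitem{sharma}
E.~Sharma.
Analysis of the harmonic function used in bin-packing.
arXiv:2011.11618, 2020.

\bibitem{vanvliet}
A.~van Vliet.
On the asymptotic worst case behavior of Harmonic Fit.
\emph{Journal of Algorithms}, 20:113--136, 1996.

\end{thebibliography}

\end{document}
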